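# Learning Fourier phases from shuffled amplitudes: from isotropic inputs to the optimality of the 1/f law

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fourier data model of Ricci, Merger and Goldt, two classes of inputs differ only in the phase of one mode. Online stochastic gradient descent (SGD) needs about $N^3$ samples to find this mode when the covariance is isotropic, and a power-law covariance is conjectured to bring this down to a quasi-linear number when the mode is among the leading ones. We ask what happens if the power-law amplitudes of each input are kept but *shuffled* across frequencies, which makes the covariance exactly isotropic again. For a softplus neuron, we determine the sample complexity of SGD for every law of the shuffled amplitudes up to a factor $\log^2N$. The lower bound holds for all learning rates. For squared amplitudes that decay with their rank $j$ as $j^{-\alpha}$, the bounds match. The sample complexity is $N^3$ for $\alpha<1/2$, falls as $N^{5-4\alpha}$, equals $N\log^4N$ at $\alpha=1$, and rises again as $N^{3-2/\alpha}$ until it reaches $N^2$. The only quasi-linear exponent, $\alpha=1$, is that of the $1/f$ law of natural images. At this exponent, a task with any even information exponent $q\ge4$ takes $N\log^qN$ samples instead of $N^{q-1}$, whichever frequency carries the signal.

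## 1 Introduction

The time that SGD needs to find a hidden direction in $N$-dimensional isotropic inputs is usually read off the *information exponent* $q$ of the population loss, and is of order $N^{q-1}$ [2]. Ricci, Merger and Goldt [1] applied this theory to Fourier phases. They planted a signal in the phase of one mode and found $q=4$. They also observed that networks learn the phases of real images much faster when both classes share power-law amplitudes than when the amplitudes are flattened. Their explanation is that the planted mode has a large eigenvalue in the covariance matrix.

Flattening the amplitudes does two things, however. It makes the covariance isotropic, and it makes the amplitudes *within each image* equal. The two effects can be separated by randomly permuting the amplitudes of each image among its frequencies and leaving the phases in place. The covariance is then as isotropic as after flattening, yet every image keeps its power law. Does the speed-up survive? If so, which amplitudes make the phase easiest to learn?

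Our **first main contribution** is an answer for arbitrary shuffled amplitudes. When the weight has overlap $r$ with the planted mode, the overlap grows at a rate $\Gamma(r)$ that measures the energy carried by amplitudes of size about $1/r$. SGD has to pass through every scale from $r=N^{-1/2}$ to $r\asymp1$, and the slowest scale sets the cost. The sample complexity is $N/\min_r\Gamma(r)^2$, up to a factor $\log^2N$ (Section 3). Our **further main contributions** are these:

- We find the exact order of the sample complexity for every power law. It is quasi-linear only for the $1/f$ law (Section 4).
- We prove a sum rule for $\Gamma$. It implies that no law of shuffled amplitudes beats the $1/f$ law by more than logarithmic factors (Section 4).
- We show that *without* shuffling, the $1/f$ law leaves almost all frequencies at sample complexity $N^{q-1}$ or more (Section 5).

Technically, the first term in the Taylor expansion of the loss is not enough here, because for the $1/f$ law it describes only overlaps below $\sqrt{(\log N)/N}$. We instead control the population gradient, in relative terms, at all scales at once.

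### Further related works

**Sample complexity of online SGD.** Ben Arous, Gheissari and Jagannath [2] proved the $N^{q-1}$ law up to logarithms, assuming dimension-free bounds on the derivatives of the loss and a restricted range of learning rates. We use their decomposition of SGD into a drift and a martingale. Bruna, Pillaud-Vivien and Zweig [3] gave an upper bound without logarithms under a polynomial growth condition. Barzilai and Shamir [4] gave lower bounds for standard SGD, and [5] treats non-Gaussian inputs, including independent coordinates with more than four bounded moments. The form $N/\Gamma^2$ agrees with the signal-to-noise heuristic of Damian et al. [6].

**Input structure that speeds up learning.** Anisotropy helps when the covariance is aligned with the target [7, 8]. Correlated latent variables [9] and random shifts of the inputs [10] help by creating a signal of lower order. In our model the covariance is the identity and there is no signal below order $q$. Closer to our mechanism, Ricci, Bardone and Goldt [11] argued that the strong non-Gaussianity of images speeds up independent component analysis, and [12] studies how high-order moments affect its online version. To our knowledge, none of these works finds an optimal decay exponent.

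**Amplitudes of natural images.** Field [13] observed that $1/f$ amplitudes put equal energy into each octave. This is the property that turns out to be optimal below. Changing the amplitudes of an image while keeping its phases is a known form of data augmentation [14].

## 2 The shuffled Fourier data model

Consider real signals on a periodic grid in one or two dimensions. We discard the self-conjugate (DC and Nyquist) modes and number the remaining conjugate pairs $k=1,\dots,M$. The cosine and sine DFT vectors identify the input space with $\mathbb C^M\cong\mathbb R^N$, where $N=2M$:
$$x_k=\rho_ke^{i\varphi_k},\qquad w\cdot x=\sum_k\operatorname{Re}(\bar w_kx_k).$$

### 2.1 Phases

The label $y=\pm1$ is uniform. Given $y$, the phases are independent and uniform, with one exception: when $y=+1$, the phase of a fixed mode $k_0$ is distributed as a random angle $\psi$. Fix an even integer $q\ge4$. We assume that the law of $\psi$ does not depend on $N$ and is invariant under $\psi\mapsto-\psi$ and $\psi\mapsto\psi+2\pi/q$. We also assume that its first harmonic dominates:
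$$c_m:=\mathbb E\,e^{iqm\psi},\qquad c_1\ne0,\qquad\sum_{m\ge2}|c_m|\le|c_1|/q.\tag{1}$$

The phase modification of [1] is $\psi=\varphi+\varepsilon\sin\varphi+U$, with $\varphi$ uniform and $U$ uniform on the multiples of $\pi/2$. It satisfies these assumptions with $q=4$ for $0<\varepsilon\le1/2$ (Appendix A.2). So does the density $(1+\cos q\psi)/2\pi$, for every even $q\geq4$.

### 2.2 Amplitudes

The amplitude vector is independent of the label and of the phases. As in the experiments of [1], all inputs have the same norm, $\sum_k\rho_k^2=N$. We call the amplitudes **shuffled** if their joint law is invariant under permutations of the modes. The law is otherwise arbitrary and may depend on $N$.

**Lemma 1.** *With shuffled amplitudes, both classes have mean zero and identity covariance, and their moments agree up to order $q-1$.*

*Proof.* A polynomial in $x$ of degree below $q$ is a trigonometric polynomial in $\varphi_{k_0}$ of degree below $q$. It therefore has the same mean in both classes. With uniform phases, the real coordinates are centred and uncorrelated, with variance $\mathbb E\rho_k^2/2=1$. ∎

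## 3 Sample complexities for classifying inputs with shuffled amplitudes

We train a single neuron on the correlation loss $1-y\sigma(w\cdot x)$, with the softplus activation
$$\sigma(s)=\log\frac{1+e^{2s}}2=s+\log\cosh s.$$
The even part is the $\log\cosh$ activation used in simulations in [1]. The linear part does not change the population loss, but it keeps the gradient noise bounded below. Spherical online SGD starts from $w_0\sim\mathrm{Unif}(\mathbb S^{N-1})$ and uses a fresh sample at each step:
$$w_{t+1}=\frac{w_t+\delta v_t}{\|w_t+\delta v_t\|},\qquad v_t=y^t\sigma'(w_t\cdot x^t)\,(\mathbb 1-w_tw_t^\top)x^t.\tag{2}$$
The learning rate $\delta=\delta_N$ is constant in time. The overlap $r_t=|(w_t)_{k_0}|$ is the norm of the projection of $w_t$ onto the two DFT phase vectors.

Write $\rho=\rho_{k_0}$, and define the *signal* and the *growth rate* at overlap $r$ by
$$S(r)=\mathbb E\min\{(r\rho)^q,\,r\rho\},\qquad\Gamma(r)=\frac{S(r)}{r^2}=\mathbb E\Big[\rho^2\min\Big\{(r\rho)^{q-2},\frac1{r\rho}\Big\}\Big].\tag{3}$$
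The last minimum peaks at $\rho=1/r$, so $\Gamma(r)$ is the energy of the amplitudes in a soft window around $1/r$. Set
$$\Gamma_*=\min_{N^{-1/2}\le r\le1}\Gamma(r),\qquad T=\int_{N^{-1/2}}^1\frac{dr}{r\,\Gamma(r)}.$$

**Theorem 2.** *Run online SGD (2) for $n$ steps on inputs with shuffled amplitudes.*

*If $n\gg NT^2$, then every learning rate with $T/n\ll\delta\ll(Nn)^{-1/2}$ gives **weak recovery**: for some $\eta_0>0$ depending only on $q$ and the law of $\psi$,*
$$\lim_{N\to\infty}P(r_n\ge\eta_0)=1.$$

*If $n\ll N/\Gamma_*^2$, then there is **no recovery** for any sequence of learning rates: $r_n\to0$ in probability.*

Since $c/\Gamma_*\le T\le(\log N)/(2\Gamma_*)$, the two thresholds differ by at most a factor $\log^2N$. The full proof is in Appendices B–D.

*Sketch of the proof.* The planted mode shifts the pre-activation by about $r\rho$. If $r\rho\ll1$, the neuron sees the phase only at order $(r\rho)^q$. If $r\rho\gg1$, its response grows only linearly. This gives $S(r)$. In the plane of the planted mode, the loss is a saddle with $q$ descending valleys at every scale. Along a valley, $\log r$ gains about $\delta\,\Gamma(r)$ per step, so the escape takes about $T/\delta$ steps. Meanwhile, normalising away the gradient noise costs about $\delta^2N$ per step. Passing the slowest scale thus requires $\delta\lesssim\Gamma_*/N$, and then takes at least of order $N/\Gamma_*^2$ steps. A moment bound shows that fluctuations at larger learning rates do not cross this scale sooner. ∎

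## 4 The 1/f decay is the only power law that makes learning quasi-linear

Let the squared amplitudes be a uniformly random permutation of
$$\frac NH\,j^{-\alpha},\quad j=1,\dots,M,\qquad H=\sum_{j\le M}j^{-\alpha}.\tag{4}$$
Flat amplitudes correspond to $\alpha=0$. In an image, the number of modes with spatial frequency below $f$ is proportional to $f^2$. Amplitudes that decay as $1/f$ therefore correspond to $\alpha=1$.

**Corollary 3.** *For the shuffled amplitudes (4), both thresholds of Theorem 2 have the order $n_*$ given below. Weak recovery is possible when $n\gg n_*$, and fails for every learning rate when $n\ll n_*$.*

| Decay exponent | $n_*$ | $n_*$ for $q=4$ |
|---|---|---|
| $0\le\alpha<2/q$ | $N^{q-1}$ | $N^3$ |
| $\alpha=2/q$ | $N^{q-1}/\log^2N$ | $N^3/\log^2N$ |
| $2/q<\alpha<1$ | $N^{1+q(1-\alpha)}$ | $N^{5-4\alpha}$ |
| $\alpha=1$ | $N\log^qN$ | $N\log^4N$ |
| $1<\alpha<2$ | $N^{3-2/\alpha}$ | $N^{3-2/\alpha}$ |
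| $\alpha=2$ | $N^2/\log^2N$ | $N^2/\log^2N$ |
| $\alpha>2$ | $N^2$ | $N^2$ |

The computation is in Appendix E. The two sides of $\alpha=1$ are slow for different reasons.

**Slowly decaying amplitudes.** For $\alpha<1$, no amplitude is large enough to be felt strongly at initialisation, and the bottleneck is at $r\asymp N^{-1/2}$. For $q=4$ and $\alpha\le1$, the result can be written as $n_*\asymp ND^2$, where $D=(\sum_k\rho_k^2)^2/\sum_k\rho_k^4$ is the effective number of modes in a single input.

**Rapidly decaying amplitudes.** For $\alpha>1$, SGD leaves the initial scale quickly, but too little energy remains in the amplitudes of order one. The bottleneck is at $r\asymp1$, and the order of $n_*$ does not depend on the information exponent.

This trade-off is not special to power laws.

**Corollary 4 (Sum rule).** *For every law of shuffled amplitudes,*
$$\int_0^\infty\Gamma(r)\frac{dr}r=\frac{2(q-1)}{q-2}.$$
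*No such law allows recovery with $n\ll N\log^2N$ samples. Recovery with $N(\log N)^{O(1)}$ samples is possible if and only if $\Gamma_*\ge(\log N)^{-O(1)}$.*

*Proof.* Substituting $s=r\rho$ in (3) turns the integral into $\mathbb E\rho^2\int_0^\infty\min\{s^{q-2},s^{-1}\}\,ds/s$, which has the stated value. This value is at most $3$, so $\Gamma_*\le6/\log N$. The remaining claims follow from Theorem 2. ∎

The amplitudes thus have a fixed budget to share among about $\log N$ octaves, and SGD is only as fast as the poorest octave. An even share is best, and the $1/f$ law provides it up to logarithms.

## 5 Comparison with non-isotropic inputs

Without shuffling, the amplitudes (4) give a circulant covariance with a power-law spectrum. Conjecture 6 of [1] concerns a planted mode with a large eigenvalue. Our lower bound applies to the modes that do not have one.

**Proposition 5.** *Let $0\le\alpha\le1$, and assign the amplitudes (4) to the modes in a fixed order. If $\rho_{k_0}=O(1)$ and $n\ll N^{q-1}$, then there is no recovery for any sequence of learning rates.*

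The proof is in Appendix C. For $\alpha=1$, all but a fraction $O(1/\log N)$ of the modes have $\rho_k\le1$. For these modes and $q=4$, shuffling lowers the sample complexity from at least $N^3$ to $N\log^4N$. The shuffle uses neither the labels nor $k_0$.

## 6 Conclusions and future perspectives

Amplitudes that carry no information about the label can make phases easy to learn even when the covariance is exactly isotropic. What matters is how the energy is spread over the sizes of the amplitudes. Among power laws, the best spread is the one found in natural images.

Our results concern a single softplus neuron, inputs of fixed norm, constant learning rates and weak recovery. The lower bound is specific to SGD: an algorithm that inspects the phases directly can find $k_0$ in the model (4) from $O(\log N)$ samples. We do not settle the conjectures of [1] on leading modes, and we have run no experiments. Adding shuffled amplitudes to the comparison of flat and shared amplitudes in [1] would test the mechanism on real images. It would also be interesting to close the $\log^2N$ gap for general amplitude laws, and to treat signals that couple the phases of several modes.

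## References

1. F. Ricci, C. Merger, S. Goldt. A Fourier perspective on the learning dynamics of neural networks: from sample complexities to mechanistic insights. arXiv:2605.16913 (2026).
2. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.* 22 (2021).
3. J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. arXiv:2307.15804 (2023).
4. D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704 (2026).
5. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027 (2026).
6. A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS* (2023).
7. A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS* (2023).
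8. G. Braun, M. H. Quang, M. Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642 (2025).
9. L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML* (2024).
10. E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT* (2025).
11. F. Ricci, L. Bardone, S. Goldt. Feature learning from non-Gaussian inputs: the case of Independent Component Analysis in high dimensions. arXiv:2503.23896 (2025).
12. M. O. Gultekin, S. Demir, Z. Dogan. Learning rate should scale inversely with high-order data moments in high-dimensional online independent component analysis. arXiv:2509.15127 (2025).
13. D. J. Field. Relations between the statistics of natural images and the response properties of cortical cells. *J. Opt. Soc. Am. A* 4 (1987).
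14. G. Chen et al. Amplitude-phase recombination: rethinking robustness of convolutional neural networks in frequency domain. *ICCV* (2021).
15. P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12 (1984).

## A Preliminaries

### A.1 Notation

Constants $c,C>0$ do not depend on $N$ and may change between lines. We write $z=w_{k_0}=re^{i\theta}$, and $w^\perp,x^\perp$ for the components on the other modes. The pre-activation is
$$h=w\cdot x=a+b,\qquad a=r\rho\cos(\varphi_{k_0}-\theta),\qquad b=w^\perp\cdot x^\perp.$$
The population loss is $1-G(w)$, where $G(w)=\mathbb E[y\sigma(h)]$. The update direction is $v=y\sigma'(h)(x-hw)$, with mean $\nabla_{\rm sph}G=\nabla G-(w\cdot\nabla G)w$. The normalising factor $\nu=\|w+\delta v\|$ satisfies
$$\nu^2=1+\delta^2\sigma'(h)^2(N-h^2)\le1+4\delta^2N.$$
Here $\sigma'=1+\tanh$ takes values in $(0,2)$, and all its derivatives are bounded. Since $q$ is even, $x$ and $-x$ have the same law. Hence $P(h\ge0)\ge1/2$ and $\mathbb E\sigma'(h)^2\ge1$.

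Directly from (3), we have $\Gamma\le\mathbb E\rho^2$ and
$$\lambda S(r)\le S(\lambda r)\le\lambda^qS(r)\qquad(\lambda\ge1).\tag{A.1}$$
So $\Gamma$ changes by a bounded factor when $r$ does, which gives $T\ge c/\Gamma_*$. For shuffled amplitudes, $\mathbb E[\rho^2;\rho\ge1]\ge1$ and $\rho\le\sqrt N$, so
$$S(1)\ge N^{-1/2},\qquad\Gamma_*\ge N^{1-q/2}.\tag{A.2}$$

### A.2 The phase modification of the Fourier data model

For the phase law of [1], the two invariances are immediate, and $c_m=J_{4m}(4m\varepsilon)$. Let $0<\varepsilon\le1/2$. The alternating series of the Bessel function $J_4$ gives $c_1\ge\frac8{15}\varepsilon^4$. Moreover $|J_l(l\varepsilon)|\le(l\varepsilon/2)^l/l!$, and the ratio of consecutive bounds is at most $e\varepsilon/2\le e/4$. Therefore
$$\sum_{m\ge2}|c_m|\le\frac{(4\varepsilon)^8/8!}{1-(e/4)^4}\le0.13\,\varepsilon^4\le\frac{c_1}4,$$
which is (1).

## B The population loss at all scales

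**Lemma B.1 (Size of the signal).** *For any amplitude law and $\|w\|\le1$,*
$$|G|+r|\nabla_zG|+|w\cdot\nabla G|\le CS(r).$$
*For shuffled amplitudes, also $\|\nabla_{w^\perp}G\|\le CS(r)$ and, for all $u\in\mathbb R^N$,*
$$|u^\top\nabla^2G\,u|\le CS(r)\|u\|^2+C|u_{k_0}|\,\|u\|.$$

*Proof.* Condition on $\rho$ and $x^\perp$. As in Lemma 1, $ya^j$ has conditional mean zero for $0\le j<q$. Let $\Phi$ have bounded first and $q$-th derivatives. Expanding in $a$, either to order $0$ or to order $q-1$, gives
$$\big|\mathbb E[y\Phi(a+b)\mid\rho,x^\perp]\big|\le C\min\{(r\rho)^q,r\rho\}.\tag{B.1}$$
The choices $\Phi(s)=\sigma(s)$ and $\Phi(s)=s\sigma'(s)$ bound $G$ and $w\cdot\nabla G$. Likewise, $ya^je^{i\varphi_{k_0}}$ has conditional mean zero for $j<q-1$, so
$$\big|\mathbb E[y\Phi(a)e^{i\varphi_{k_0}}\mid\rho,x^\perp]\big|\le\big(\|\Phi\|_\infty+\|\Phi^{(q-1)}\|_\infty\big)\min\{(r\rho)^{q-1},1\}.\tag{B.2}$$
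The choice $\Phi=\sigma'(\cdot+b)$ bounds $\nabla_zG=\mathbb E[y\sigma'(h)\rho e^{i\varphi_{k_0}}]$.

For shuffled amplitudes and $k\ne k_0$, we have $\mathbb E[\rho_k^2\mid\rho]=(N-\rho^2)/(M-1)\le4$. Thus
$$\mathbb E[(u^\perp\cdot x^\perp)^2\mid\rho]\le2\|u\|^2.\tag{B.3}$$
Multiply (B.1) by $|u^\perp\cdot x^\perp|$ for $\Phi=\sigma'$, and by its square for $\Phi=\sigma''$. With (B.3), this bounds the gradient and the Hessian in $w^\perp$. The other terms of $u^\top\nabla^2G\,u$ contain $u_{k_0}$, and are at most $C|u_{k_0}|\|u\|$ by Cauchy–Schwarz and isotropy. ∎

For the rest of this appendix the amplitudes are shuffled. Let $F(z)$ be the expression for $\nabla_zG$ in which, given $\rho$, the variable $b$ is replaced by an independent $\tilde b\sim\mathcal N(0,\tau^2)$, with $\tau^2=1-\rho^2/N$.

**Lemma B.2 (Shape of the saddle).** *There are a function $f(r)\asymp S(r)/r$ and an angle $\phi_*\in\{0,\pi\}$ with the following property. If $\phi=q\theta-\phi_*$, taken modulo $2\pi$ in $(-\pi,\pi]$, then*
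$$e^{-i\theta}F(z)=f(r)\,\big(A(z)-i\kappa(z)\sin\phi\big),$$
*where $A$ and $\kappa$ are real, $|A|\le2$, $1/2\le\kappa\le3$, and $A\ge1/(2q)$ whenever $|\phi|\le\pi/4$.*

*Proof.* The product formula $\cosh u=\prod_{j\ge1}\big(1+4u^2/(\pi^2(2j-1)^2)\big)$ shows that $\sigma''(u)=\cosh^{-2}u=\mathbb Ee^{-Qu^2}$, where $Q>0$ is a convergent sum of independent exponential variables. For fixed $\rho$, put $\bar\sigma(u)=\mathbb E\sigma(u+\tilde b)$. Then
$$\bar\sigma''(u)=\mathbb E\Big[(1+2Q\tau^2)^{-1/2}e^{-Qu^2/(1+2Q\tau^2)}\Big]=\int e^{-2\lambda u^2}\mu(d\lambda).$$
The positive measure $\mu$ gives mass at least $c$ to a fixed compact subset of $(0,\infty)$, uniformly in $\tau\in[0,1]$.

Let $s=r\rho$. The Fourier coefficient of order $2l$ of $t\mapsto\bar\sigma''(s\cos t)$ is $(-1)^lD_l$, where
$$D_l=\int e^{-\lambda s^2}I_l(\lambda s^2)\,\mu(d\lambda)$$
and $I_l$ is the modified Bessel function. Since $I_l\ge I_{l+1}\ge0$, the sequence $D_l$ is non-negative and non-increasing.

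Let $b_j=b_{-j}$ be the Fourier coefficients of $t\mapsto\bar\sigma'(s\cos t)-1$. They vanish for even $j$, and integration by parts gives
$$b_{2l+1}=(-1)^l\frac{s\,(D_l+D_{l+1})}{2(2l+1)}.$$
Along odd $j\geq1$, the signs of $b_j$ therefore alternate and $j|b_j|$ is non-increasing. Moreover,
$$|b_{q-1}|\asymp\min\{s^{q-1},1\}.$$
The lower bound follows from $e^{-u}I_l(u)\asymp\min\{u^l,u^{-1/2}\}$ with $l=q/2-1$. The upper bound follows by Taylor expansion, as in (B.2).

Averaging the Fourier series over the two phase laws gives
$$e^{-i\theta}F(z)=\frac12\,\mathbb E\Big[\rho\sum_{m\ge1}c_m\big(b_{qm-1}e^{-iqm\theta}+b_{qm+1}e^{iqm\theta}\big)\Big].$$
Put $\beta_j=\frac12\mathbb E[\rho|b_j|]$ and $f=|c_1|\beta_{q-1}\asymp S(r)/r$. The last display becomes
$$\sum_{m\ge1}\pm|c_m|\Big[(\beta_{qm-1}-\beta_{qm+1})\cos m\phi-i(\beta_{qm-1}+\beta_{qm+1})\sin m\phi\Big],$$
and we choose $\phi_*$ so that the term $m=1$ has the plus sign.

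Since $j\beta_j$ is non-increasing, we have $\beta_{q+1}\le\frac{q-1}{q+1}\beta_{q-1}$ and $\beta_{qm+1}\le\beta_{qm-1}\le\beta_{q-1}/m$. By (1) and $|\sin m\phi|\le m|\sin\phi|$, the terms $m\ge2$ contribute at most $1/(2q)$ to $A$ and at most $2/q$ to $\kappa$, in absolute value. The term $m=1$ contributes a number in $[1,2]$ to $\kappa$. To $A$ it contributes $\cos\phi$ times a number in $[2/(q+1),1]$. The claims follow because $\sqrt2/(q+1)\ge1/q$. ∎

Write $w_0=g/\|g\|$ with $g\sim\mathcal N(0,\mathbb 1/N)$. The next lemma is a quantitative instance of the principle that most projections are Gaussian [15].

**Lemma B.3 (Gaussian approximation).** *There is $\xi=\xi(g)\geq0$ with $\mathbb E\xi\to0$ such that, for all unit vectors $w$ with $r\ge1/N$,*
$$|\nabla_zG(w)-F(z)|\le Cf(r)\big(\|w^\perp-g^\perp\|+\xi\big).$$

*Proof.* Let $\chi_\rho(\omega)=\mathbb E[e^{i\omega g^\perp\cdot x^\perp}\mid\rho,g]-e^{-\omega^2\tau^2/2}$. Its mean over $g$ is zero, because $\|x^\perp\|^2=N\tau^2$. By (B.3), its gradient in $g$ has squared norm at most $2\omega^2$. The Gaussian Poincaré inequality gives $\mathbb E_g|\chi_\rho(\omega)|^2\le2\omega^2/N$. Hence
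$$E(\rho)=\int_0^\infty\frac{(1+\omega^{q-1})|\chi_\rho(\omega)|}{\sinh(\pi\omega/2)}\,d\omega$$
satisfies $\mathbb E_gE(\rho)\le CN^{-1/2}$, uniformly in $\rho$.

Let $\Phi(u)=\mathbb E[\sigma'(u+b)\mid\rho]-\bar\sigma'(u)$. Replace $b$ by $g^\perp\cdot x^\perp$ using (B.3), and then use $\tanh u=\int_0^\infty\sin(\omega u)/\sinh(\pi\omega/2)\,d\omega$. This gives
$$\|\Phi\|_\infty+\|\Phi^{(q-1)}\|_\infty\le C\|w^\perp-g^\perp\|+E(\rho).$$
By (B.2), the lemma holds at a given $r$ with $\xi$ replaced by $\xi_r$, the average of $E(\rho)$ with weight $\rho\min\{(r\rho)^{q-1},1\}$. This weight changes by a bounded factor when $r$ does. We may therefore take $\xi$ to be the sum of $\xi_r$ over dyadic $r\in[1/N,1]$. Then $\mathbb E\xi\le CN^{-1/2}\log N$. ∎

## C Hardness of learning for every learning rate

**Theorem C.1.** *Let the amplitudes be not necessarily shuffled. Assume that $\mathbb E\rho^2=O(1)$, that $\Gamma_*>0$, and that the largest eigenvalue $\Lambda$ of the input covariance is $o(N)$. If $n\ll\min\{N/\Gamma_*^2,N^{q-1}\}$, then $r_n\to0$ in probability for every sequence of learning rates.*

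By (A.2), this proves the second part of Theorem 2. In Proposition 5 we have $\Lambda=N/(2H)=o(N)$ and $\Gamma_*\le\Gamma(N^{-1/2})\le CN^{1-q/2}$, so that result follows too.

*Proof.* A prime denotes the value after one step from a given $w$. Note that $\mathbb Eh^2\le\Lambda$. By passing to subsequences, it suffices to treat the following three cases.

**Case 1: $\delta^2N$ is bounded below.** Write $w'=w\cos\vartheta+yu\sin\vartheta$, where
$$u=\frac{x-hw}{\sqrt{N-h^2}},\qquad\tan\vartheta=\delta\sigma'(h)\sqrt{N-h^2},$$
with $u=0$ if $h^2=N$. Expanding the square gives
$$r'^2\le r^2-\tfrac12r^2\sin^2\vartheta+3|u_{k_0}|^2.$$
Since $|u_{k_0}|\le1$ and $P(h^2>N/2)\le2\Lambda/N$, we have $\mathbb E|u_{k_0}|^2\le C(1+\Lambda)/N=o(1)$. With probability at least $1/2-o(1)$ we have $0\le h\le\sqrt{N/2}$, and then $\sin^2\vartheta\ge c$. Thus $\mathbb Er'^2\le(1-c)r^2+o(1)$ uniformly in $w$, and $\sup_t\mathbb Er_t^2\to0$.

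**A drift inequality when $\delta^2N\to0$.** Let $p=2(q-2)\ge4$ and $V=v_{k_0}$, so that $r'^p=|z+\delta V|^p\nu^{-p}$. For large $N$, we have $\nu^{-p}\le1-(\nu^2-1)$. We also have
$$2^{1-p}r^p-\delta^p|V|^p\le|z+\delta V|^p\le r^p+p\delta r^{p-2}\operatorname{Re}(\bar zV)+C\delta^2r^{p-2}|V|^2+C\delta^p|V|^p.$$
Lemma B.1 gives $\mathbb E\operatorname{Re}(\bar zV)\le Cr^2\Gamma(r)$. From $|V|\le2(\rho+|h|r)$ and $\rho^2,h^2\le N$, we get
$$\mathbb E|V|^j\le CN^{j/2-1}(1+\Lambda r^j)\qquad(j=2,p).$$
Finally, $\mathbb E(\nu^2-1)\ge\delta^2(N-4\Lambda)$.

When these bounds are combined, the terms containing $\Lambda$ are $o(\delta^2Nr^p)$. By Young's inequality, $C\delta^2r^{p-2}$ is at most an arbitrarily small multiple of $\delta^2Nr^p$, plus $C\delta^2N^{1-p/2}$. So for some constants $K_1,K_2>0$,
$$\mathbb Er'^p-r^p\le\delta r^p\big(K_1\Gamma(r)-K_2\delta N\big)+C\delta^2\big(N^{-1}+\delta^2N\big)^{p/2-1}.\tag{C.1}$$

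**Case 2: $\delta^2N\to0$ and $\delta N\to\infty$.** Since $\Gamma$ is bounded, (C.1) gives $\mathbb Er'^p\le(1-K_2\delta^2N/2)r^p+C\delta^2$. Hence $\sup_t\mathbb Er_t^p\le C/N$.

**Case 3: $\delta N$ is bounded.** The last term of (C.1) is now at most $C\delta^2N^{1-p/2}$. Let $r_*\in[N^{-1/2},1]$ attain $\Gamma_*$. Fix $\eta\in(0,1)$ and $L\ge1$, and define
$$B=\frac{K_2\delta N}{K_1\Gamma_*},\qquad R=\min\Big\{\eta,\ r_*\max\{L,B^{1/(q-2)}\}\Big\}\ge\eta r_*.$$

We bound the first term of (C.1) for $r\le R$. If $r>Lr_*$, then (A.1) gives $\Gamma(r)\le\Gamma_*(r/r_*)^{q-2}\le B\Gamma_*$, so the term is non-positive. If $r\le Lr_*$, then maximising over $\delta$ bounds the term by
$$\frac CN\,r^p\Gamma(r)^2=\frac CN\,r^{p-4}S(r)^2\le\frac{C_L}N\,r_*^p\Gamma_*^2\le\frac{C_{L,\eta}}N\,R^p\Gamma_*^2.$$
Stop the process when $r_t$ first reaches $R$. Markov's inequality then gives
$$P\Big(\max_{t\le n}r_t\ge R\Big)\le\frac{\mathbb Er_0^p}{R^p}+C_{L,\eta}\frac{n\Gamma_*^2}N+\frac{Cn\delta^2N^{1-p/2}}{R^p}.$$

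The first term is at most $CL^{-p}+o(1)$, because $\mathbb Er_0^p\le CN^{-p/2}$. The second tends to zero. If $R=\eta$, the third is at most $C_\eta nN^{-(q-1)}$. Otherwise $R^p\ge N^{-p/2}B^2$, and the third is at most $Cn\Gamma_*^2/N$. Either way it tends to zero. Since $R\le\eta$, we obtain $\limsup P(r_n\ge\eta)\le CL^{-p}$, and $L$ is arbitrary. ∎

## D Learning the phase with SGD

We prove the first part of Theorem 2. The assumptions are $\delta^2Nn\to0$ and $\delta n/T\to\infty$. As $T\ge c$, they imply $\delta N\to0$.

**Step 1: removing the noise.** Let $\Pi_t$ be the product of the first $t$ normalising factors. Then $1\le\Pi_t\le e^{2\delta^2Nn}=1+o(1)$, and (2) gives
$$\Pi_tw_t=w_0+\delta\sum_{s<t}\Pi_s\nabla_{\rm sph}G(w_s)+m_t,$$
where $m_t$ is a martingale. Its second moments satisfy $\mathbb E\|m_n\|^2\le C\delta^2Nn=o(1)$ and $\mathbb E|(m_n)_{k_0}|^2\le C\delta^2n=o(1/N)$. By Doob's inequality and Lemma B.3, we may work on an event of probability tending to one on which
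$$\max_{t\le n}\|m_t\|,\qquad\sqrt N\max_{t\le n}|(m_t)_{k_0}|,\qquad\xi,\qquad\|w_0-g\|$$
are all bounded by a deterministic $o(1)$. All times below are at most $n$.

Let $\zeta_t$ be the $k_0$-component of $\Pi_tw_t-m_t$, and put
$$\phi_t=q\arg\zeta_t-\phi_*\in(-\pi,\pi],\qquad d_t=\frac{\delta f(r_t)}{r_t}\asymp\delta\,\Gamma(r_t)=o(1).$$
Lemma B.1 gives $\|w_t^\perp-g^\perp\|\le o(1)+C\sum_{s<t}d_sr_s^2$. As long as $\sqrt N|\zeta_t|$ stays above a positive constant, we have $z_t=\zeta_t(1+o(1))$. Lemmas B.1–B.3 then give
$$\log\frac{\zeta_{t+1}}{\zeta_t}=d_t\big(A(z_t)-i\kappa(z_t)\sin\phi_t+e_t\big),\qquad|e_t|\le o(1)+Cr_t^2+C\sum_{s<t}d_sr_s^2.\tag{D.1}$$
The term $Cr_t^2$ accounts for the projection $(w\cdot\nabla G)z$ in the spherical gradient.

Fix $\gamma>0$. Choose $K\geq3$ such that, with probability at least $1-\gamma$ for large $N$,
$$K^{-1}\le\sqrt N\,r_0\le K,\qquad|\phi_0|\le\pi-K^{-1}.$$
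We work on this event as well. Only constants with the subscript $K$ depend on $K$.

**Step 2: turning into a valley.** Suppose that $\sum_{s<t}d_s$ is below a fixed constant. By induction in (D.1), $|\zeta_t|$ is then within a constant factor of $r_0$, and $e_t=o(1)$. While $\pi/8\le|\phi_t|\le\pi-K^{-1}$, the imaginary part of (D.1) shows that $|\phi_t|$ decreases by at least $c_Kd_t$ per step.

The angle therefore reaches $[-\pi/8,\pi/8]$ at a time $t_1$ with $\sum_{s<t_1}d_s\le C_K$. Until then, $r_s$ is within a factor $C_K$ of $N^{-1/2}$, so $d_s\ge c_K\delta\Gamma_*\ge c_K\delta/T$. Thus
$$t_1\le C_KT/\delta=o(n),\qquad\sum_{s<t_1}d_sr_s^2=o(1).$$

**Step 3: following the valley.** Let $\eta>0$ be a small constant, independent of $K$. We claim that from time $t_1$ until the first time $t_2$ with $|\zeta_{t_2}|\ge\eta$,
$$|\phi_t|\le\frac\pi6,\qquad|e_t|\le\frac1{4q},\qquad\log\frac{|\zeta_{t+1}|}{|\zeta_t|}\ge\frac{d_t}{4q}.\tag{D.2}$$

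We argue by induction. If the third inequality holds before time $t$, then
$$\sum_{t_1\le s<t}d_sr_s^2\le C\sum_{t_1\le s<t}\big(|\zeta_{s+1}|^2-|\zeta_s|^2\big)\le C\eta^2.$$
For small $\eta$, this gives the second inequality at time $t$. The first gives $A(z_t)\ge1/(2q)$ by Lemma B.2, and the third follows. Finally, the angle moves by $o(1)$ per step. It moves towards zero whenever $|\phi_t|\ge\pi/8$, because $\frac12\sin(\pi/8)>1/(4q)$. So the first inequality holds at time $t+1$.

By (D.2) and (A.1), each step increases $\int^{|\zeta_t|}dr/(r\Gamma(r))$ by at least $c\delta$. The integral from $|\zeta_{t_1}|$ to $1$ is at most $C_KT$. Hence $t_2\le C_KT/\delta<n$ for large $N$.

Consider the steps in which $|\zeta_t|$ grows from $\eta/2$ to $\eta$. Over these steps, $\delta\sum\|\nabla_{\rm sph}G(w_t)\|\ge\eta/3$. In each of them, $\|\nabla_{\rm sph}G(w_t)\|\ge cf(r_t)\ge c\eta^{q-1}S(1)$. Therefore
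$$\delta\sum_{t<n}\|\nabla_{\rm sph}G(w_t)\|^2\ge c\eta^qS(1).\tag{D.3}$$

**Step 4: the overlap persists until time $n$.** The increment of the weight is $\Delta_t=w_{t+1}-w_t=\delta v_t-(\nu_t-1)w_{t+1}$. It satisfies $\|\Delta_t\|\le C\delta\sqrt N$ and $\mathbb E|(\Delta_t)_{k_0}|\le C\delta$. On the unit ball, Lemma B.1 and (A.1) give $\|\nabla G\|\le CS(1)$. Taylor's formula along the chord from $w_t$ to $w_{t+1}$ then yields
$$\mathbb E\big|G(w_{t+1})-G(w_t)-\delta\nabla G(w_t)\cdot v_t\big|\le C\delta^2\big(NS(1)+\sqrt N\big)\le C\delta^2NS(1),$$
where the last inequality uses (A.2).

The term $\delta\nabla G(w_t)\cdot v_t$ has conditional mean $\delta\|\nabla_{\rm sph}G(w_t)\|^2$ and conditional variance at most $C\delta^2NS(1)^2$. Summing over $t$ and using $\delta^2Nn\to0$, we get
$$G(w_n)=G(w_0)+\delta\sum_{t<n}\|\nabla_{\rm sph}G(w_t)\|^2+o_P\big(S(1)\big).$$
By Lemma B.1 and (A.1), $|G(w)|\le CrS(1)$. Applying this to $w_0$ and $w_n$, and using (D.3), gives $Cr_n\ge c\eta^q-o_P(1)$ on the events above. So $\liminf P(r_n\ge\eta_0)\ge1-\gamma$ for some $\eta_0>0$ that does not depend on $\gamma$. Letting $\gamma\to0$ completes the proof. ∎

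## E Growth rates for power-law amplitudes

We prove Corollary 3. Since $T\ge c/\Gamma_*$, it suffices to find one $r\in[N^{-1/2},1]$ with $T\le C/\Gamma(r)$. Both thresholds then have order $N/\Gamma(r)^2$.

For $\alpha=0$ we have $\Gamma(r)\asymp r^{q-2}$, and the claim is immediate. For $\alpha>0$, set $J=(r^2N/H)^{1/\alpha}$. Since $H\ge M^{1-\alpha}$, we have $J\le CM$ for $r\le1$. By (3) and (4),
$$\Gamma(r)=\frac1{Mr^2}\sum_{j\le M}\min\big\{(J/j)^{\alpha q/2},(J/j)^{\alpha/2}\big\}.\tag{E.1}$$

**The case $0<\alpha\le1$.** At the initial scale,
$$\Gamma_0:=\Gamma(N^{-1/2})=\frac2{H^{q/2}}\sum_{j\le M}j^{-\alpha q/2}\asymp\begin{cases}N^{1-q/2}&\alpha<2/q,\\N^{1-q/2}\log N&\alpha=2/q,\\N^{-q(1-\alpha)/2}&2/q<\alpha<1,\\(\log N)^{-q/2}&\alpha=1.\end{cases}$$
Where $J\le1$, we have $\Gamma(r)=\Gamma_0(r\sqrt N)^{q-2}$. This range contributes $O(1/\Gamma_0)$ to $T$. Where $J\ge1$, the terms $j\le J$ in (E.1) give
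$$\Gamma(r)\ge\frac{cJ}{Nr^2}=\frac cH\Big(\frac{r^2N}H\Big)^{1/\alpha-1}.$$
This range contributes $O(H)=O(N^{1-\alpha})$ to $T$ if $\alpha<1$, and $O(H\log N)=O(\log^2N)$ if $\alpha=1$. Both are $O(1/\Gamma_0)$, because $q\ge4$. Hence $n_*\asymp N/\Gamma_0^2$.

**The case $\alpha>1$.** Now $H\asymp1$, and $J\ge c$ on $[N^{-1/2},1]$. The terms $j>J$ in (E.1) sum to $O(J)$. The whole sum has order $J$ for $\alpha<2$, order $J\log(1+J)$ for $\alpha=2$, and order $J^{\alpha/2}$ for $\alpha>2$. So
$$\Gamma(r)\asymp\begin{cases}(r^2N)^{1/\alpha-1}&1<\alpha<2,\\(r^2N)^{-1/2}\log(1+r^2N)&\alpha=2,\\(r^2N)^{-1/2}&\alpha>2.\end{cases}$$
In each case $T\le C/\Gamma(1)$, and hence $n_*\asymp N/\Gamma(1)^2$. ∎
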